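# The Multi-Source Preemptive M/G/1/1 Queue with Packet Errors: Thinning and Probabilistic Preemption Approximate Every Non-Resuming Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bufferless server governed by fixed preemption probabilities observes neither the Age of Information (AoI) nor the elapsed service time. We bound the cost of this blindness for Poisson sources with arbitrary heterogeneous service times and packet errors. The benchmark is any policy with finite mean ages that does not foresee service times or errors, retransmits only after an error, and never resumes a displaced packet. It may use unlimited buffers and know all future arrivals. For each such policy, we construct one static rule, consisting of random thinning, retransmission probabilities and a rank-one preemption matrix, under which the mean AoI of every source is at most 35 times its benchmark value. For all $k$, the same rule is within factors $57^k(k+1)!$ and $65^k k!$ of the benchmark in the $k$th moments of the AoI and the Peak AoI (PAoI), respectively. These factors are optimal up to the base of the exponential. We also characterize the achievable mean ages up to a constant factor by one scalar minimization per source. Finally, no constant factor is possible without thinning, or with preemption probabilities restricted to zero and one.

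## 1 Introduction

The AoI of a source is the time since the generation of its freshest packet at a remote monitor [2]. The PAoI is its value just before it drops [3]. Doğan and Akar [1] computed both distributions for a bufferless server in which a source-$m$ arrival preempts a source-$n$ packet with probability $P_{n,m}$. By exhaustive search over two-source matrices, they found that fractional probabilities can beat the conventional rules. This raises the question of how a preemption matrix compares with a scheduler that uses ages, timers and buffers. We answer it up to universal constants.

We consider $N$ sources and one server, and assume the following.

- Source $n$ generates packets according to a Poisson process of rate $\lambda_n>0$, independently of the other sources.
- A transmission of a source-$n$ packet has a duration $S_n\in(0,\infty)$ and an outcome, success or error. Their joint law is arbitrary, with success probability $q_n>0$. No moment of $S_n$ need be finite.
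- These pairs are independent across transmissions and independent of the arrivals.

A **static rule** $(\mathbf a,\mathbf P,\mathbf r)$ keeps each source-$n$ packet with probability $a_n/\lambda_n$, which we call thinning, and feeds the kept packets to the queue of [1]. A kept source-$m$ packet enters an idle server. If it finds a source-$n$ packet in service, it replaces that packet with probability $P_{n,m}$ and is otherwise lost. An errored source-$n$ packet is retransmitted at once with probability $r_n$ and is otherwise discarded. The rule is **rank-one** if $P_{n,m}=p_n$ for all $n,m$. We write $\Delta_n$ and $\Phi_n$ for the steady-state AoI and PAoI under a static rule.

An **admissible policy** may randomize, idle, store any number of packets, abort a transmission at any moment, and know all arrival times in advance. It has three restrictions.

- **(A1)** It learns the duration and outcome of a transmission only when that transmission ends.
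- **(A2)** It starts a further transmission of a packet only after the previous one ended in error.
- **(A3)** It serves one packet at a time, and a packet never returns to service after another packet has replaced it.

Let $\Delta_n^\pi(t)$ be the AoI under a policy $\pi$, with $\Delta^\pi_n(0)=0$. Its downward jumps cut $[0,H]$ into $K_n(H)$ *gaps*. The *peak* of a gap is the left limit of the AoI at its right end. For integers $k\ge1$, the AoI and PAoI moments of $\pi$ are

$$
\alpha_{n,k}=\limsup_{H\to\infty}\frac1H E\int_0^H\Delta_n^\pi(t)^k\,dt,\qquad
\phi_{n,k}=\limsup_{H\to\infty}\frac{E\sum_{\text{gaps}}(\text{peak})^k}{E K_n(H)}.
$$

Our contributions are as follows.

- For every admissible policy with finite mean ages, one rank-one rule approximates all these moments for all sources (Theorem 1). The factors depend only on $k$, and their growth in $k$ is optimal up to the exponential base (Proposition 1).
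- The mean ages achievable by admissible policies are characterized, within a factor 35, by an explicit test that decouples across sources (Theorem 2).
- If (A3) is dropped, single-source static rules run on fixed shares of the server are within a factor 26 in mean AoI (Theorem 3).
- Thinning and fractional preemption probabilities are both indispensable (Proposition 2). In particular, the gain from probabilistic preemption observed in [1] can be arbitrarily large.

Section 2 reviews related work and Section 3 gives preliminaries. Section 4 constructs the static rule and proves the theorems. Section 5 presents examples and lower bounds, and Section 6 concludes.

## 2 Related Work

### 2.1 Single-source Models

Preemption that depends on the elapsed service time is analyzed in [4], and multi-threshold rules in [5]. Optimal sampling and preemption for one source with general service times is studied in [6].

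A related problem is that of restarting a random computation. Luby, Sinclair and Zuckerman [7] showed that a fixed cutoff minimizes the expected completion time, and Pal and Reuveni [8] compare fixed and random restart times. Our choice of a cutoff by averaging follows the idea of [7]. Here the cutoff must also respect a limited packet supply and control every moment of the delay imposed on other sources.

### 2.2 Multi-source Models

Exact analyses cover global preemption [9, 10], self preemption [11], preemption matrices with phase-type service [1], probabilistic self preemption [12], and self preemption driven by the elapsed service time [13]. These works evaluate or tune a given family of rules.

Guarantees against an optimal scheduler form a separate line of work. Randomized scheduling is within a factor 2 in slotted systems with fresh packets always available [14], and within a factor 4 with random arrivals [15]. We borrow from these works the lower bound on AoI in terms of the delivery rate.

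For Poisson arrivals and general service, Saurav [16] obtains a factor 3 for every source against *non-preemptive* policies. Saurav and Vaze [17] combine thinning with randomized scheduling, and allow renewal arrivals and transmission costs. Against *preemptive* policies they assume exponential service, and obtain a factor 6 for Poisson arrivals.

These results have smaller constants than ours, but they concern the mean AoI, and the policies of [16, 17] store waiting packets. To our knowledge, no constant-factor guarantee was known against preemptive multi-source policies with general service times, even for the mean.

## 3 Preliminaries

We write $\|X\|_k=(EX^k)^{1/k}$, and $e$ is Euler's number. An $\mathrm{Exp}(0)$ variable is infinite. For a *cutoff* $\tau\in[0,\infty]$, define

$$
f_n(\tau)=\Pr\{S_n\le\tau,\ \text{success}\},\qquad
g_n(\tau)=1-\Pr\{S_n\le\tau,\ \text{error}\},\qquad
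\mu_{n,j}(\tau)=E\min(S_n,\tau)^j .
$$

On the compact space $[0,\infty]$, the function $f_n$ is upper semicontinuous, while $g_n$ and $\mu_{n,j}$ are lower semicontinuous. Moreover, $f_n\le q_n\le g_n$.

### 3.1 Geometric Sums

**Lemma 1.** *Let $(X_i,I_i)$ be i.i.d. pairs with $X_i\ge0$, $I_i\in\{0,1\}$ and $\Pr\{I_i=1\}=\eta>0$. Let $G$ be the sum of the $X_i$ up to and including the first index with $I_i=1$. Put $u_j=EX_1^j/(j!\,\eta)$. Then $EG=u_1$ and*

$$
\frac{EG^k}{k!}\le\sum_{l=1}^k\ \sum_{\substack{j_1+\dots+j_l=k\\ j_1,\dots,j_l\ge1}}u_{j_1}\cdots u_{j_l}. \tag{1}
$$

*In particular, if $u_j\le\gamma\zeta^j$ for $j\le k$, then $EG^k\le k!\,\gamma(1+\gamma)^{k-1}\zeta^k$.*

*Proof.* The mean follows from Wald's identity. Expand $G^k$ by the multinomial theorem. A monomial involving the indices $i_1<\dots<i_l$ is present only if $I_i=0$ for all other $i<i_l$. This event has probability $(1-\eta)^{i_l-l}$ and is independent of $X_{i_1},\dots,X_{i_l}$. These probabilities sum to $\eta^{-l}$ over all choices of indices, which gives (1). The inner sum in (1) has $\binom{k-1}{l-1}$ terms, which gives the last claim. ∎

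### 3.2 Rank-one Rules

We parameterize a rank-one rule by $a_n>0$, $r_n\in[0,1]$ and nominal preemption rates $\kappa_n\ge0$, setting

$$
A=\sum_n a_n,\qquad p_n=\min(1,\kappa_n/A).
$$

Let $W_n$ be the time that a source-$n$ packet would spend in service, including retransmissions, if it were never preempted. With an independent $Z_n\sim\mathrm{Exp}(\kappa_n)$, put

$$
T_n=\min(W_n,Z_n),\qquad
s_n=E[e^{-\kappa_nW_n};\ \text{the last transmission succeeds}],\qquad
b_j=\sum_m\frac{a_mET_m^j}{j!}.
$$

We assume $b_1,b_2<\infty$.

A *slot* runs from one entry of a packet into the server to the next. Whether a kept packet is accepted does not depend on its source. Hence the slots are i.i.d., and each belongs to source $m$ with probability $a_m/A$. Let $L$ be the length of a slot, and $\eta_n$ the probability that a slot delivers a source-$n$ packet.

In steady state, let $R$ be the elapsed part of the current slot, so that $ER^k=EL^{k+1}/((k+1)EL)$. Let $G_n$ be the total length of the earlier slots, back to and including the latest one that delivered a source-$n$ packet. It is independent of the current slot and has the form in Lemma 1.

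**Lemma 2.** *We have*

$$
A\eta_n\ge a_ns_n,\qquad EL\ge\frac1A,\qquad
\frac{A\,EL^j}{j!}\le A^{1-j}+\sum_{i=1}^jb_iA^{i-j}, \tag{2}
$$

$$
E\Delta_n=\frac{EL}{\eta_n}+\frac{EL^2}{2EL}-\frac1A\le\frac{1+b_1}{a_ns_n}+b_2, \tag{3}
$$

$$
\|\Delta_n\|_k\le\|R\|_k+\|G_n\|_k,\qquad \|\Phi_n\|_k\le2\|G_n\|_k. \tag{4}
$$

*Proof.* Consider a source-$m$ slot, of length $L_m$. If $\kappa_m\le A$, preemption occurs at rate $\kappa_m$. Then $L_m=T_m+IX$, where $I$ indicates that the packet was not preempted and $X\sim\mathrm{Exp}(A)$ is independent of $(T_m,I)$. If $\kappa_m>A$, preemption occurs at the smaller rate $A$, and $L_m\sim\mathrm{Exp}(A)$.

In both cases the delivery probability is at least $s_m$, and $L_m$ is stochastically at most $T_m+X$. The slot also lasts at least until the next kept arrival. These facts prove (2).

In the first case,

$$
\tfrac12EL_m^2-EL_m/A=\tfrac12ET_m^2-E[T_m(1-I)]/A\le\tfrac12ET_m^2 .
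$$

In the second case the left side is zero. Averaging over $m$ and using $EL\ge1/A$ gives $ER-1/A\le b_2$.

A packet is generated at the start of its slot. Therefore $\Delta_n=R+G_n$, unless the current slot has already delivered a source-$n$ packet, in which case $\Delta_n=R$. A slot continues for an $\mathrm{Exp}(A)$ time after a delivery, so this exception has probability $\eta_n/(A\,EL)$. It is independent of $G_n$, and $EG_n=EL/\eta_n$. This proves (3) and the first part of (4).

Finally, a peak is at most a copy of $G_n$ plus the length of a slot that delivers a source-$n$ packet. That length is distributed as the last summand of $G_n$. Minkowski's inequality completes the proof. ∎

## 4 Approximation of an Admissible Policy by a Static Rule

We proceed in two stages. We first compress a policy into one delivery rate and one cutoff per source. We then replace each cutoff by an exponential clock, which the arrivals implement through preemption.

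A **design** is a list $(\theta_n,\tau_n)_{n\le N}$ with $\theta_n>0$ and $f_n(\tau_n)>0$ such that the quantities

$$
c_n=\frac{\theta_n}{f_n(\tau_n)},\qquad y_{n,j}=c_n\mu_{n,j}(\tau_n),\qquad x_n=y_{n,1}
$$

satisfy $c_ng_n(\tau_n)\le\lambda_n$ and $x_n<\infty$. Here $c_n$ is the transmission rate needed to deliver at rate $\theta_n$ with cutoff $\tau_n$. The product $c_ng_n(\tau_n)$ is the rate of packets required, and $x_n$ is the load.

### 4.1 From a Policy to a Design

**Lemma 3.** *Let $\pi$ be admissible with $\alpha_{n,1}<\infty$ for all $n$. There are numbers $d_n>0$ and $z_{n,1}\le z_{n,2}\le\dots\le\infty$ such that, with $z_{n,0}^0=1$,*

$$
\frac1{d_n}\le z_{n,1},\qquad z_{n,k}^k\le(k+1)\alpha_{n,k},\qquad \frac{z_{n,k-1}^{k-1}}{d_n}\le\phi_{n,k}. \tag{5}
$$

*Furthermore, there is a design with $\theta_n=d_n/3$ such that, for every $n$ and every $j\ge2$,*

$$
\sum_mx_m\le\frac23,\qquad
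\sum_my_{m,j}\le\frac{4^j}{6}z_{n,j-1}^{j-1},\qquad
\sum_m\frac{x_m^j}{\lambda_m^{j-1}}\le\Big(\frac23\Big)^jz_{n,j-1}^{j-1}. \tag{6}
$$

*Proof. Step 1: gaps.* Fix $H$, let $Y_i$ be the gap lengths of source $n$, and put $\omega_{n,k}=H^{-1}E\sum_iY_i^{k+1}$. This is the $k$th moment of the length of the gap containing a uniform point of $[0,H]$. Thus $\omega_{n,k}^{1/k}$ is nondecreasing in $k$. The AoI is at least the time since the current gap began. Together with the Cauchy–Schwarz inequality, this gives

$$
\frac{H}{EK_n(H)}\le\omega_{n,1},\qquad
\omega_{n,k}\le\frac{k+1}HE\int_0^H\Delta_n^\pi(t)^kdt,\qquad
H\omega_{n,k-1}\le E\sum_{\text{gaps}}(\text{peak})^k. \tag{7}
$$

*Step 2: cutoffs.* Attach an independent duration and outcome to each potential transmission, indexed by its packet and attempt number. For a transmission started before $H$, define its cutoff $\tau$ as the service it would receive in $[0,H]$ if its duration exceeded $H$, with all other randomness unchanged.

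By (A1), neither $\tau$ nor the event that the transmission starts before $H$ depends on its own duration or outcome. If its duration is $S$, it receives service $\min(S,\tau)$, and it ends by time $H$ exactly when $S\le\tau$.

Let $H\nu_n(B)$ be the expected number of source-$n$ transmissions started before $H$ with cutoff in $B$. Put $\Lambda_{n,j}=\int\mu_{n,j}\,d\nu_n$. By the independence just noted:

- $H\int f_n\,d\nu_n$ is the expected number of successes, which is at least $EK_n(H)-1$.
- $H\int g_n\,d\nu_n$ is the expected number of started transmissions that do not end in error by time $H$. By (A2), each packet has at most one of these, so this number is at most $\lambda_nH$.
- $H\Lambda_{n,j}$ is the expected sum, over source-$n$ transmissions, of the $j$th power of the service received. In particular, $\sum_m\Lambda_{m,1}\le1$.

*Step 3: blocking.* Let $V$ be the total service that a packet receives in $[0,H]$. By (A2) and (A3), no delivery occurs strictly between its first and last instants of service. Hence all its service lies in one gap of source $n$, whichever source the packet belongs to. It follows that

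$$
\sum_{\text{all packets}}V^j\le\sum_iY_i^j .
$$

The expected contribution of source $m$ to the left side is at least $H\Lambda_{m,j}$. It is also at least $(H\Lambda_{m,1})^j/(\lambda_mH)^{j-1}$ by Hölder's inequality, since the expected number of source-$m$ packets is $\lambda_mH$.

*Step 4: limits.* The mass of $\nu_n$ is at most $\lambda_n/q_n$. By a diagonal argument, choose a sequence $H\to\infty$ along which every $\nu_n$ converges weakly on $[0,\infty]$, $EK_n(H)/H\to d_n$, and $\omega_{n,k}\to z_{n,k}^k\in[0,\infty]$. Then (7) gives (5), and $d_n>0$ because $\alpha_{n,1}<\infty$.

From now on, $\nu_n$ denotes the limit measure and $\Lambda_{n,j}=\int\mu_{n,j}\,d\nu_n$. Semicontinuity preserves the inequalities of Steps 2 and 3:

$$
\int f_n\,d\nu_n\ge d_n,\qquad \int g_n\,d\nu_n\le\lambda_n,\qquad \sum_m\Lambda_{m,1}\le1, \tag{8}
$$

$$
\sum_m\Lambda_{m,j}\le z_{n,j-1}^{j-1},\qquad
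\sum_m\frac{\Lambda_{m,1}^j}{\lambda_m^{j-1}}\le z_{n,j-1}^{j-1}\qquad(j\ge2). \tag{9}
$$

*Step 5: one cutoff for all moments.* Since $d_n>0$ and $f_n(0)=0$, the measure $\nu_n$ charges $(0,\infty]$. Hence every $\Lambda_{n,j}$ is positive. Omitting the terms with $\Lambda_{n,j}=\infty$, define

$$
h_n(\tau)=\frac{g_n(\tau)}{3\lambda_n}+\sum_{j\ge1}\frac{2}{4^j}\,\frac{\mu_{n,j}(\tau)}{\Lambda_{n,j}}>0 .
$$

By (8), $\int d_nh_n\,d\nu_n\le d_n\le\int f_n\,d\nu_n$. Therefore some $\tau_n$ satisfies $0<d_nh_n(\tau_n)\le f_n(\tau_n)$.

With $\theta_n=d_n/3$, this reads $c_nh_n(\tau_n)\le1/3$. Taking the terms of $h_n$ one at a time gives $c_ng_n(\tau_n)\le\lambda_n$ and $y_{n,j}\le4^j\Lambda_{n,j}/6$. Now (6) follows from (8) and (9). ∎

### 4.2 From a Design to a Static Rule

A cutoff is reset at each retransmission, whereas preemption acts at a constant rate throughout the service of a packet. The rate $1/\tau_n$ would therefore destroy most packets that need many attempts. The next lemma uses a slower clock.

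**Lemma 4.** *For every design there are $a_n\in[\theta_n,\lambda_n]$, $r_n\in[0,1]$ and $\kappa_n\ge0$ such that*

$$
a_ns_n\ge\frac{\theta_n}e,\qquad a_nET_n\le x_n,\qquad \frac{a_nET_n^2}{2}\le y_{n,2}+\frac{2x_n^2}{\lambda_n}, \tag{10}
$$

$$
\frac{a_nET_n^j}{j!}\le2^j\Big(y_{n,j}+\frac{x_n^j}{\lambda_n^{j-1}}\Big)\qquad(j\ge2). \tag{11}
$$

*Proof.* We drop the index $n$ and the argument $\tau$. Set $a=\min(c,\lambda)$, so that $\theta\le cg\le a\le c$. Choose $r\in[0,1]$ with $1-r(1-g)=a/c$, taking $r=0$ if $a=c$.

Define a *reference service* from the same transmissions and retransmission coins as $W$, except that it is aborted when a transmission is still unfinished after time $\tau$. Each transmission is the last one with probability $a/c$. If $V$ is the length of the reference service, then

$$
\Pr\{\text{success}\}=\frac\theta a,\qquad \Pr\{\text{abort}\}=\frac ca\Pr\{S>\tau\},\qquad EV=\frac xa .
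$$

Let $U$ be the total length of the transmissions before the last one. It is independent of the duration and outcome of the last transmission. Its mean $\sigma$ is zero if $a=c$, and is at most $x/\lambda$ otherwise. We choose

$$
\kappa=\frac1{\tau+\sigma}.
$$

If the reference service is not aborted, then $W=V$. By Jensen's inequality, for any value of $\kappa$,

$$
as\ge\theta\exp\big(-\kappa E[V\mid\text{success}]\big),\qquad\text{where}\quad
E[V\mid\text{success}]\le\min(\tau+\sigma,\ x/\theta). \tag{12}
$$

This proves the first bound in (10).

Next, $T\le V$ if there is no abort, and $T\le Z$ always. Hence

$$
ET^j\le E[V^j;\ \text{no abort}]+j!\,(\tau+\sigma)^j\Pr\{\text{abort}\}\le j!\,EV^j. \tag{13}
$$

The last step is Jensen's inequality, since $V=\tau+U$ on an abort. If $\tau=\infty$, the abort term is absent. The case $j=1$ gives $aET\le x$.

If $a=c$, then $aEV^j=y_j$, and (13) gives all the remaining claims. Suppose instead that $a=\lambda<c$. We apply Lemma 1 to $V$, with $u_i=y_i/(i!\,\lambda)$. For $k=2$ it gives $aEV^2\le y_2+2x^2/\lambda$, which with (13) completes (10).

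For (11), we may assume $y_j<\infty$. Put $\zeta=\max\{x/\lambda,(y_j/\lambda)^{1/j}\}$. The inequality $y_i/\lambda\le\zeta^i$ holds for $i=1$ and $i=j$, and hence for $1\le i\le j$ by log-convexity of moments. Lemma 1 with $\gamma=1$ gives

$$
aEV^j/j!\le2^{j-1}\lambda\zeta^j\le2^{j-1}(y_j+x^j/\lambda^{j-1}).
$$

Also,

$$
a(\tau+\sigma)^j\Pr\{\text{abort}\}\le2^{j-1}\big(c\tau^j\Pr\{S>\tau\}+\lambda\sigma^j\big)\le2^{j-1}(y_j+x^j/\lambda^{j-1}).
$$

Substituting both bounds into the first inequality of (13) proves (11). ∎

By (3) and (10), every design with finite $y_{m,2}$ yields a rank-one rule with

$$
E\Delta_n\le\frac e{\theta_n}\Big(1+\sum_mx_m\Big)+\sum_m\Big(y_{m,2}+\frac{2x_m^2}{\lambda_m}\Big). \tag{14}
$$

### 4.3 Moments of the AoI and PAoI

We can now state the main result.

**Theorem 1.** *In the model of Section 1, let $\pi$ be an admissible policy with finite mean ages. There is a single rank-one static rule such that, for every source $n$,*

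$$
E\Delta_n\le35\,\alpha_{n,1},\qquad E\Phi_n\le28\,\phi_{n,1},
$$

*and, for every integer $k\ge1$,*

$$
E\Delta_n^k\le57^k\,(k+1)!\;\alpha_{n,k},\qquad E\Phi_n^k\le65^k\,k!\;\phi_{n,k}.
$$

*Proof.* Apply Lemma 4 to the design of Lemma 3. Fix $n$, and write $d=d_n$ and $z_j=z_{n,j}$. By (6), (10) and (11),

$$
b_1\le\tfrac23,\qquad b_2\le\tfrac{32}9z_1,\qquad
b_j\le\Big(\frac{8^j}6+\Big(\frac43\Big)^j\Big)z_{j-1}^{j-1}\le\tfrac{14}9(8z_{j-1})^{j-1}\quad(j\ge2).
$$

Moreover, $A\eta_n\ge a_ns_n\ge d/(3e)$, so $EG_n\le5e/d$. From (3), (4) and (5),

$$
E\Delta_n\le\frac{5e}d+\frac{32}9z_1\le\Big(10e+\frac{64}9\Big)\alpha_{n,1}\le35\,\alpha_{n,1},\qquad
E\Phi_n\le\frac{10e}d\le28\,\phi_{n,1}.
$$

For higher moments, note that $1/A\le1/\theta_n=3/d\le3z_1$. For $j\ge2$, (2) and the monotonicity of $z_j$ give

$$
\frac{A\,EL^j}{j!}\le(8z_{j-1})^{j-1}\Big[\frac38+\frac{14}9\sum_{i\ge0}\Big(\frac38\Big)^i\Big]\le3\,(8z_{j-1})^{j-1}. \tag{15}
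$$

The final bound also holds for $j=1$, since $A\,EL\le5/3$. Thus the coefficients of Lemma 1 for $G_n$ satisfy

$$
u_j\le\frac{9e}8\,8^j\,\frac{z_{j-1}^{j-1}}d .
$$

For $j\le k$, the last fraction is at most $z_k^j$ by (5). It is also at most $\phi_{n,j}\le\phi_{n,k}^{j/k}$, by (5) and Lyapunov's inequality. Lemma 1 now gives

$$
\|G_n\|_k\le(8+9e)\,(k!)^{1/k}\min\big(z_k,\ \phi_{n,k}^{1/k}\big).
$$

By (15) with $j=k+1$ and $EL\ge1/A$, we also have $ER^k\le3\,k!\,(8z_k)^k\le k!\,(24z_k)^k$.

Since $8+9e<32.5$, (4) yields $E\Delta_n^k\le57^kk!\,z_k^k$ and $E\Phi_n^k\le65^kk!\,\phi_{n,k}$. Finally, $z_k^k\le(k+1)\alpha_{n,k}$. ∎

**Remark.** The bounds hold source by source. Hence, for every positively weighted sum of mean ages, such as the cost optimized in [1], the best rank-one rule is within a factor 35 of the best admissible policy. Buffers, timers, age feedback and knowledge of future arrivals are together worth at most this factor.

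### 4.4 The Achievable Mean Ages

The rule can be found without knowing the policy it approximates. Let $\boldsymbol\beta\in(0,\infty)^N$ be a vector of target ages, with $\beta_*=\min_n\beta_n$. Define

$$
x_n(\tau)=\frac{\mu_{n,1}(\tau)}{6\beta_nf_n(\tau)},\qquad
y_n(\tau)=\frac{\mu_{n,2}(\tau)}{6\beta_nf_n(\tau)},
$$

$$
\Psi(\boldsymbol\beta)=\sum_{n=1}^N\ \inf_{\tau:\ g_n(\tau)\le6\lambda_n\beta_nf_n(\tau)}
\left\{x_n(\tau)+\frac{y_n(\tau)+2x_n(\tau)^2/\lambda_n}{6e\,\beta_*}\right\},
$$

with $\inf\emptyset=\infty$. The constraint expresses the packet supply. The first term is the load, and the second measures the blocking of the most urgent source.

**Theorem 2.** *If some admissible policy has $\alpha_{n,1}\le\beta_n$ for all $n$, then $\Psi(\boldsymbol\beta)<9/8$. Conversely, if $\Psi(\boldsymbol\beta)<9/8$, then some rank-one static rule has $E\Delta_n\le35\beta_n$ for all $n$.*

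*Proof.* The design of Lemma 3 has $\theta_n\ge1/(6\beta_n)$ by (5). Lowering $\theta_n$ to $1/(6\beta_n)$ preserves the design condition and (6). Apply (6) to a source with $\beta_n=\beta_*$, for which $z_{n,1}\le2\beta_*$. This gives

$$
\Psi(\boldsymbol\beta)\le\frac23+\frac{32}{27e}<\frac98 .
$$

Conversely, choose feasible cutoffs whose terms sum to less than $9/8$. With $\theta_n=1/(6\beta_n)$ they form a design. Then (14) gives $E\Delta_n\le6e\beta_n(1+9/8)<35\beta_n$. ∎

Once the $N$ cutoffs are chosen, Lemma 4 and Section 3.2 give all parameters of the rule explicitly.

### 4.5 Servers That Can Resume

We now drop (A3). The server may pause and resume transmissions, and may divide its unit speed among several packets.

**Theorem 3.** *Let $\pi$ satisfy (A1) and (A2) and have finite mean ages. One can give each source a constant share of the server, and run a single-source static rule on that share, so that $E\Delta_n\le26\,\alpha_{n,1}$ for all $n$.*

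*Proof.* The proofs of (5) and (8) did not use (A3). Repeat Step 5 of Lemma 3 with $h_n=g_n/(2\lambda_n)+\mu_{n,1}/(2\Lambda_{n,1})$. This yields a design with $\theta_n=d_n/2$ and $\sum_nx_n\le1$.

Give source $n$ the speed $x_n$. Its durations and cutoff are divided by $x_n$, so we obtain a single-source design with $x=1$. For this design, take $a$ and $r$ as in Lemma 4, but set $\kappa=\max\{1/(\tau+\sigma),\theta\}$.

By (12), we still have $as\ge\theta/e$. Increasing $\kappa$ preserves $b_1\le1$. Since $Z$ is memoryless,

$$
\tfrac12ET^2=\int_0^\infty E(T-t)^+dt\le ET/\kappa,
$$

so $b_2\le1/\theta$. By (3) and (5), $E\Delta_n\le(2e+1)/\theta_n\le(8e+4)\alpha_{n,1}\le26\,\alpha_{n,1}$. ∎

## 5 Examples

### 5.1 Validation with Existing Results

Under global preemption without retransmissions, $L\sim\mathrm{Exp}(A)$, and the identity in (3) becomes

$$
E\Delta_n=\frac1{a_nE[e^{-AS_n};\ \text{success}]}. \tag{16}
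$$

For a common error-free service law, this is the formula of [10]. For the non-preemptive single-source $M/M/1/1$ queue with service rate $\mu$, (3) gives $1/\lambda+2/\mu-1/(\lambda+\mu)$, in agreement with [3].

### 5.2 Tightness of the Moment Bounds

**Proposition 1.** *For every integer $k\ge1$ and every $\delta>0$, there are a system and a causal bufferless admissible policy such that every static rule, of any rank, has a source $n$ with*

$$
E\Delta_n^k\ge(1-\delta)\,e^k(k+1)!\;\alpha_{n,k},\qquad E\Phi_n^k\ge(1-\delta)\,e^kk!\;\phi_{n,k}.
$$

*Proof.* Take $N$ identical error-free sources with $\lambda_n=1/\varepsilon$. Let $S_n=1$ with probability $\varepsilon$, and $S_n=M=\varepsilon^{-2}$ otherwise.

The policy serves the sources in cyclic order. It waits for a fresh packet of the current source, aborts it if it is unfinished after one time unit, and repeats until a success. These turns are i.i.d., with mean $t_0=(1+\varepsilon)/\varepsilon$ and finite moments of all orders. Hence, as $N\to\infty$,

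$$
\alpha_{n,k}\sim\frac{(Nt_0)^k}{k+1},\qquad \phi_{n,k}\sim(Nt_0)^k .
$$

Now consider a static rule, where we may assume that all $a_n>0$. A packet in service is preempted at a constant rate $\kappa$ that depends on its source. Its delivery probability divided by its mean time in service is at most

$$
\frac{\kappa\,\big(\varepsilon e^{-\kappa}+(1-\varepsilon)e^{-\kappa M}\big)}{(1-\varepsilon)(1-e^{-\kappa M})}
\le\frac{\varepsilon}{1-\varepsilon}\Big(\frac1e+\frac1M\Big)+\frac1M=:\frac1{t_1}.
$$

Here we used $\kappa/(e^{\kappa M}-1)\le1/M$ and $\kappa e^{-\kappa}\le1/e$. The case $\kappa=0$ follows by continuity.

Each delivery empties the system, so the cycles between deliveries are i.i.d. Summing the last bound over the packets served in a cycle shows that the cycle length $C$ has $EC\ge t_1$.

Call the source delivered at the end of a cycle its type. Let $\chi_n$ be the probability of type $n$, and put $v_n=E[C;\ \text{type}\ne n]$. Since $\sum_n\chi_n=1$ and $\sum_nv_n=(N-1)EC$, some $n$ has $v_n/\chi_n\ge(N-1)t_1$.

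Both $\Delta_n$ and $\Phi_n$ are at least the total length $G$ of the run of cycles of other types that immediately precedes the current cycle. The number $J$ of these cycles is geometric, with $E\binom Jk=((1-\chi_n)/\chi_n)^k$, and each has mean length $v_n/(1-\chi_n)$. Keeping only the products of $k$ distinct cycles in $G^k$ gives

$$
EG^k\ge k!\,(v_n/\chi_n)^k\ge k!\,((N-1)t_1)^k .
$$

Since $t_1/t_0\to e$ as $\varepsilon\to0$, it suffices to take $\varepsilon$ small and then $N$ large. ∎

**Remark.** For the mean AoI, the lower bound is $2e$. This is the exact constant when all sources have the same law, errors are independent of durations, and the static rule may choose the rates $a_n$ freely. The proof above did not use $a_n\le\lambda_n$, so the lower bound still applies.

For the upper bound, let $D=\sum_nd_n$. By (8), some $\tau>0$ has $f(\tau)\ge D\mu_1(\tau)$, where $f$ and $\mu_1$ are the common values of $f_n$ and $\mu_{n,1}$. Use global preemption with $A=1/\mu_1(\tau)$ and $a_n=Ad_n/D$. Since $E[S\mid S\le\tau]\le\mu_1(\tau)$, Jensen's inequality and (16) give $E\Delta_n\le e/d_n\le2e\,\alpha_{n,1}$.

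### 5.3 Impact of the Choice of Policy Class

**Proposition 2.** *Already for two error-free sources, the mean AoI bound of Theorem 1 fails for every constant if static rules, of any rank, are restricted to either (i) $a_n=\lambda_n$ for all $n$, or (ii) matrices $\mathbf P$ with entries in $\{0,1\}$.*

*Proof.* Let $\lambda_1=1$ and $S_1=1$, and let $M\to\infty$. Source 2 is specified below. In both cases, the design $\boldsymbol\theta=(1,\tfrac12M^{-2})$, $\boldsymbol\tau=(1,M)$ and (14) give a static rule with

$$
E\Delta_1=O(1),\qquad E\Delta_2=O(M^2).
$$

We show that no restricted rule achieves these orders. We use the fact that the mean AoI of a source is at least half the mean time between its deliveries.

(i) Let $\lambda_2=1$ and $S_2=M$. Source 2 is preempted at rate $\kappa=P_{2,1}+P_{2,2}$. If $\kappa\ge M^{-1/2}$, its delivery rate is at most $e^{-\sqrt M}$, so $E\Delta_2\ge e^{\sqrt M}/2$.

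Suppose that $\kappa<M^{-1/2}$. After a source-1 delivery, the next packet belongs to source 2 with probability $1/2$. It then holds the server for time $\min(M,Z)$, with $Z\sim\mathrm{Exp}(\kappa)$. Hence $E\Delta_1\ge\frac14E\min(M,Z)=\Omega(\sqrt M)$.

(ii) Let $\lambda_2=M^{-2}$, and let $S_2$ equal $M$ or $M^2$ with equal probabilities. Suppose that $E\Delta_1\le C_0$ and $E\Delta_2\le C_0M^2$ for a constant $C_0$. Then $a_1\ge1/(2C_0)$. If $P_{2,1}=1$, source 2 delivers at rate at most $e^{-M/(2C_0)}$, which is a contradiction for large $M$.

Thus $P_{2,1}=0$, and source 2 is preempted at rate at most $M^{-2}$. Each of its packets that enters service therefore stays for time $M^2$ with probability at least $1/(2e)$. Such a stay contributes at least $M^4/2$ to the integrated AoI of source 1. Source-2 packets must enter service at rate at least $1/(2C_0M^2)$. Hence $E\Delta_1\ge M^2/(8eC_0)$, again a contradiction. ∎

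Part (ii) covers the non-preemptive, self-preemptive, globally preemptive and prioritized rules of [1], even with optimized thinning. Its last paragraph uses only that source 2 can be interrupted by nothing but its own later arrivals. It therefore also covers the self-preemptive rules of [12, 13].

**Remark.** Assumption (A3) cannot be removed from Theorem 1. In the system of part (i), (8) and (9) give $d_2M^2\le z_{1,1}$. By (5), every admissible policy then has $\alpha_{1,1}\alpha_{2,1}\ge M^2/4$. In contrast, serving each source non-preemptively on half of the server gives mean ages $O(1)$ and $O(M)$.

## 6 Conclusions

For Poisson sources with arbitrary service times and packet errors, thinning and a rank-one preemption matrix approximate every admissible policy with finite mean ages. The approximation holds for all sources and all AoI and PAoI moments at once, and the loss depends only on the order of the moment. The conventional preemption rules have no such guarantee. We have not determined the best constant for the mean AoI in general, which lies between $2e$ and 35. Its exact value and the case of non-Poisson arrivals remain open.
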